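# A critical angle for free-lunch learning under general forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that has partly forgotten two sets of associations shows free-lunch learning (FLL) if relearning one set reduces its error on the other. For linear networks with isotropic inputs, FLL is known to be probable when forgetting is independent of the inputs, and improbable when forgetting rescales the weights. Here forgetting may be any random function of the learned weights. It is shown that FLL is decided by the angle between the learned weights and their change. For Gaussian networks the critical angle is found explicitly, and exceptions are exponentially rare, with an exponent of optimal order.

*Mathematics Subject Classification.* 92B20, 62H11.

*Key words and phrases.* Isotropy, phase transition, relearning, rotational symmetry.

## 1. Introduction

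A musician who takes up an instrument again after many years may find that practising a few old pieces brings back others. Three stages are involved:

(i) two collections of associations, $A_1$ and $A_2$, are memorised;

(ii) the memory of both deteriorates;

(iii) $A_2$ alone is rehearsed.

An improvement on $A_1$ during stage (iii) is known as *free-lunch learning* (FLL).

The effect was seen in simulated networks by Hinton and Plaut (1987) and in human subjects by Stone *et al.* (2001). A related effect has been found in experiments on machine unlearning (Siddiqui *et al.*, 2025). Its probabilistic theory is due to Stone and Jupp (2007, 2008), and the most general results of which I am aware are those of Jupp and Stone (2008). For a linear network with $n$ weights, with $n_i$ associations in $A_i$, put
$$N=n_1n_2/n .$$
Their Theorem 3(ii) bounds the probability that FLL fails by a quantity of order $1/N$. It assumes isotropic inputs, a fourth-moment condition, and a change of weights that is independent of the inputs (*synaptic drift*). Their Theorem 5 shows that FLL is rare when forgetting multiplies the weights by a scalar (*synaptic fading*).

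Many natural kinds of forgetting are covered by neither theorem, because they depend on the learned weights and hence on the inputs. Examples are removal of connections (see Guest *et al.*, 2020), rounding of weights, and shrinkage combined with noise (Ash and Adams, 2020). This paper improves the drift theorem in two ways. First, it allows *every* forgetting mechanism that acts on the learned weights, and locates the boundary between those that give FLL and those that do not. Secondly, it replaces the polynomial bound by an exponential one of the correct order.

Section 2 sets out the model. Section 3 gives the critical angle. Section 4 shows that the bounds are sharp and finds how much information about the data is needed to defeat FLL. It also shows that the bound $4/n_2$ in Theorem 3(i) of Jupp and Stone (2008) does not hold as stated.

## 2. Learning, forgetting and relearning in linear networks

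A linear network with weights $w\in\mathbb R^n$ responds to an input $x$ with $w^Tx$. The inputs of $A_i$ form the rows of an $n_i\times n$ matrix $X_i$, and its desired outputs form a vector $d_i$. Stacking the two sets gives $(X,d)$, with $m=n_1+n_2\le n$ rows. Let $\Pi$ be the orthogonal projection onto the row space of $X_2$, and put $Q=I-\Pi$. The three stages are modelled as follows:

(i) learning produces $w_0$ with $Xw_0=d$;

(ii) forgetting produces $w_1=w_0+v$, where $v\ne0$;

(iii) relearning produces $w_2=w_1-Hv$, where $H=h(X_2^TX_2)\neq0$ for a fixed Borel function $h:[0,\infty)\to[0,1]$ with $h(0)=0$.

Complete relearning, as considered by Jupp and Stone (2008), is $H=\Pi$. Moving a fraction $\eta$ of the way is $H=\eta\Pi$. Gradient flow stopped at time $t$ is $H=I-\exp(-tX_2^TX_2)$. Their measure of FLL is the fall in squared error on $A_1$,
$$\delta=\|X_1w_1-d_1\|^2-\|X_1w_2-d_1\|^2=\|X_1v\|^2-\|X_1(I-H)v\|^2, \tag{2.1}$$
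and FLL is the event $\delta>0$.

The *forgetting angle* $\theta\in[0,\pi]$ is the angle between $v$ and $w_0$, with $\theta=\pi/2$ if $w_0=0$. Forgetting will be called *blind* if $v$ is conditionally independent of $(X,d)$ given $w_0$. Thus a blind mechanism is an arbitrary measurable function of $w_0$ and of independent noise. It need have no symmetry, continuity or moments.

The following assumptions are used.

**(A1)** The rows of $X_1$ are $x_i^T=R_i\omega_i^T$, where $R_i>0$ and the $\omega_i$ are independent, uniform on $S^{n-1}$, and independent of $(R_1,\dots,R_{n_1},X_2,d)$.

**(A2)** At least one of the following holds:

(a) forgetting is blind, and $(XU,d,U^Tw_0)$ has the distribution of $(X,d,w_0)$ for every orthogonal matrix $U$;

(b) given $(X,d,w_0)$, the distribution of $v$ is invariant under the orthogonal matrices that fix $w_0$.

The invariance in (a) holds, for instance, when all the inputs are independent, isotropic and independent of $d$, and $w_0$ is the solution of least norm. Condition (b) covers fading and isotropic drift without any symmetry of $X_2$.

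Explicit results are given for the *Gaussian network*. In this the entries of $X$ and $d$ are independent standard normal variables, $w_0=X^T(XX^T)^{-1}d$, and $m\le\beta n$ for a fixed $\beta<1$. With blind forgetting it satisfies (A1) and (A2).

Positive constants $c$ and $C$ may change from line to line. They are absolute, except that for the Gaussian network they may depend on $\beta$.

## 3. The critical angle

Put $S=\sum_iR_i^2$, $T=\operatorname{tr}(2H-H^2)$ and
$$\tau=\frac{n\|Hw_0\|^2}{T\|w_0\|^2},$$
with $\tau=0$ if $w_0=0$. Under complete relearning with $X_2$ of full rank, $T=n_2$. When the inputs have unequal lengths, the role of $N$ is played by
$$N_1=\frac{TS^2}{n\sum_iR_i^4},\qquad N_2=\sqrt{\frac Tn}\,\frac{S}{\max_iR_i^2},\qquad N_3=\frac{S^2\|Hw_0\|^2}{n\sum_iR_i^2d_{1i}^2},$$
with $N_3=\infty$ if $d_1=0$. All proofs are deferred to the Appendix.

**Theorem 1.** *Under (A1) and (A2), for $0<\varepsilon\le1$ the inequality*
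$$\left|\frac{n^2\delta}{ST\|v\|^2}-(\sin^2\theta-\tau\cos^2\theta)\right|\le\varepsilon\,(\sin^2\theta+\tau\cos^2\theta) \tag{3.1}$$
*fails with probability at most*
$$C\,\mathrm E\left[\exp\left(-c\min\{\varepsilon^2N_1,\ \varepsilon N_2,\ \varepsilon^2N_3\}\right)\right].$$

Thus the amount of FLL is determined, to first order, by the length and angle of $v$, and it changes sign where $\tan^2\theta=\tau$. The drift theorem of Jupp and Stone is a special case, up to a constant factor.

**Corollary.** *Let $H=\Pi$. Suppose that $X_1$, $\Pi$ and $v$ are independent, that the rows of $X_1$ are non-zero, independent, identically distributed and isotropic, and that $\Pi$ is uniform among projections of rank $n_2$. Then, with no moment assumptions,*
$$P(\delta\le0)\le C\,\mathrm E\left[\exp(-c\min\{N_1,N_2\})\right].$$
*If $\gamma=\operatorname{var}(R_1^2)/\mathrm E[R_1^2]^2$ is finite then the right-hand side is at most $C(1+\gamma)/N$. If the rows are Gaussian or have constant length then it is at most $Ce^{-cN}$.*

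For the Gaussian network with $H=\eta\Pi$, where $0<\eta\le1$, define
$$\tau_*=\frac{\eta}{2-\eta}\cdot\frac{n(n-m)}{m(n-n_2)},\qquad \mu=\frac{\sin^2\theta-\tau_*\cos^2\theta}{\sin^2\theta+\tau_*\cos^2\theta}. \tag{3.2}$$
The *critical angle* is $\arctan\sqrt{\tau_*}$. The *margin* $\mu\in[-1,1]$ is positive exactly when $v$ makes more than this angle with the line through $w_0$.

**Theorem 2.** *In the Gaussian network with $H=\eta\Pi$, every blind forgetting mechanism satisfies*
$$P\left(|\mu|\ge\varepsilon\ \text{ and }\ \mu\delta\le0\right)\le C\exp(-c\,\eta^2\varepsilon^2N),\qquad 0<\varepsilon\le1 .$$

To illustrate this, let $n_i/n\to\alpha_i>0$, with $\alpha=\alpha_1+\alpha_2<1$.

(i) *Fading with drift.* Let $\eta=1$ and $w_1=rw_0+e$, where $r$ is fixed and $e$ is independent isotropic noise of fixed length $\sigma$. Since $\|w_0\|^2\to\alpha/(1-\alpha)$ in probability, the probability of FLL tends to 1 if $(1-\alpha_2)\sigma^2>(1-r)^2$. It tends to 0 if the inequality is reversed.

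(ii) *Loss of synapses.* Let $\eta=1$ and let some weights, chosen by any blind rule, be set to zero. Then $\cos^2\theta$ is the fraction of $\|w_0\|^2$ removed. FLL occurs when this fraction stays below
$$\frac{\alpha(1-\alpha_2)}{1-\alpha\alpha_2}$$
by a fixed amount, and fails when it stays above by a fixed amount, with probability tending to 1. For $\alpha_1=\alpha_2=1/4$ the threshold is $3/7$. This corresponds to losing about 43% of the synapses at random, or about 84% if the weakest go first.

(iii) *Gentle relearning.* Since $\tau_*\to0$ as $\eta\to0$, every blind mechanism with $\sin\theta$ bounded away from zero gives FLL with probability tending to 1, provided that $\eta$ is a small enough constant. This is so even when complete relearning is harmful.

The same critical angle governs other measures of error. Let $\ell(y,d)$ be continuous, strictly convex in $y$, and bounded in absolute value by a multiple of $1+y^2+d^2$. Put
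$$\delta_\ell=\sum_{i=1}^{n_1}\left\{\ell(x_i^Tw_1,d_{1i})-\ell(x_i^Tw_2,d_{1i})\right\}.$$

**Theorem 3.** *In the Gaussian network with $H=\Pi$ and blind forgetting, let $n_i/n\to\alpha_i>0$. Suppose that $\|v\|$ and $\theta$ converge in probability to constants, and that the limits of $\|v\|$ and $\mu$ are non-zero. Then $P(\mu\delta_\ell>0)\to1$.*

This covers a logistic unit with outputs $\varphi(w^Tx)$, targets $\varphi(d)$ and cross-entropy error $\ell(y,d)=\log(1+e^y)-\varphi(d)y$. Its associations impose the same constraints $Xw=d$.

## 4. Sharpness and data-dependent forgetting

This section concerns the Gaussian network with $H=\Pi$. The standard normal distribution function is denoted by $\Phi$, and $N_0$ is a sufficiently large constant depending only on $\beta$.

**Theorem 4.** *Let forgetting be blind, with a non-random angle $\theta$ that may depend on $n$.*

(i) *If $N\ge N_0$ and $\mu\ge0$ then*
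$$P(\delta\le0)\ge c\exp(-C\mu^2N).$$

(ii) *If $n_1,n_2\to\infty$ and $m/n\to0$ then*
$$P(\delta>0)=\Phi\big(z+o(1+|z|)\big),\qquad z=\tfrac12\mu\sqrt N .$$

*Both statements hold also, with $\mu$ replaced by 1, when $v$ is independent of $(X,d)$.*

Thus the exponent in Theorem 2 has the correct order for complete relearning, and the transition has width of order $N^{-1/2}$ in $\mu$. In the setting of (ii), the probability of FLL tends to 1 if and only if $\mu\sqrt N\to+\infty$. In that setting, if $\mu^2N\to\infty$ then $\delta$ and $\mu$ differ in sign with probability $\exp\{-(1+o(1))\mu^2N/8\}$.

Theorem 3(i) of Jupp and Stone (2008) states that $P(\delta<0)\le4/n_2$ whenever $v$ is conditionally isotropic. However, for independent isotropic $v$ and $n_1=n_2=\lfloor\sqrt n\rfloor$, part (ii) above gives $P(\delta<0)\to\Phi(-1/2)\approx0.31$. The trace inequality that follows (A.4) in that paper holds in the opposite direction. Their Theorem 3(ii) is unaffected.

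Blindness can be relaxed. For an arbitrary forgetting vector, let $J=I(v;(X,d)\mid w_0)$ be the conditional mutual information. Blind forgetting is the case $J=0$.

**Theorem 5.** (i) *Every forgetting mechanism satisfies*
$$P\left(|\mu|\ge\varepsilon\ \text{ and }\ \mu\delta\le0\right)\le\frac{C(1+J)}{\varepsilon^2N},\qquad0<\varepsilon\le1 .$$

(ii) *If $N\ge N_0$ then, for each angle $\theta$ with $\mu\ge0$, there is a mechanism with that angle for which $J\le C(1+\mu^2N)$ and $P(\delta\le0)\ge0.99$.*

Thus, when $\mu>0$ and $\mu^2N$ is large, information of order $\mu^2N$ beyond that held in the weights is both necessary and sufficient to prevent FLL.

## Appendix: Proofs of theorems

Some standard tools are collected first. If $\omega$ is uniform on $S^{n-1}$ then $\mathrm E[\exp(p^T\omega)]\le\exp(\|p\|^2/2n)$. Hence $(p^T\omega)(p'^T\omega)$ has sub-exponential norm at most $C\|p\|\|p'\|/n$. Under (A1), condition on the $R_i$, $X_2$ and $d$. For fixed vectors $p,p'$, Chernoff's bound and Bernstein's inequality (Vershynin, 2018, §2.8) give
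$$P\left(|d_1^TX_1p|>\lambda\|p\|\right)\le2\exp\left(-\frac{n\lambda^2}{2\sum_iR_i^2d_{1i}^2}\right), \tag{A.1}$$
$$P\left(\left|(X_1p)^TX_1p'-\frac Snp^Tp'\right|>\lambda\frac Sn\|p\|\|p'\|\right)\le2\exp\left(-c\min\left\{\frac{\lambda^2S^2}{\sum_iR_i^4},\frac{\lambda S}{\max_iR_i^2}\right\}\right). \tag{A.2}$$
For probability measures $P,P'$ and an event $E$, the data-processing inequality for Kullback–Leibler divergence gives
$$P'(E)\log\frac1{P(E)}\le\mathrm{KL}(P'\,\|\,P)+\log2 . \tag{A.3}$$

The first lemma puts $v$ into the tangent–normal form familiar from directional statistics (Mardia and Jupp, 2000). A statistic is called *invariant* if it is unchanged by $(X,d,w_0,v)\mapsto(XU,d,U^Tw_0,U^Tv)$ for every orthogonal $U$. Put $u=w_0/\|w_0\|$. Let $g\sim N(0,I_n)$ be independent of all other variables, and put $g_\perp=g-(u^Tg)u$.

**Lemma 1.** *Under (A2), the joint distribution of the invariant statistics is unchanged if $v$ is replaced by*
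$$\|v\|\left(\cos\theta\,u+\sin\theta\,\frac{g_\perp}{\|g_\perp\|}\right)=sw_0+tg,\qquad t=\frac{\|v\|\sin\theta}{\|g_\perp\|},\quad s=\frac{\|v\|\cos\theta-t\,u^Tg}{\|w_0\|}. \tag{A.4}$$
*Here $u=0$ and $s=0$ if $w_0=0$.*

*Proof.* Given all other variables, let $U$ be Haar distributed on the group of orthogonal matrices that fix $w_0$. Replacing $v$ by (A.4) has the same effect on the joint distribution as replacing it by $Uv$. This settles case (b).

In case (a), an invariant statistic takes the same value at $(X,d,w_0,Uv)$ as at $(XU,d,w_0,v)$. Given $w_0$, the pair $(X,d)$ is independent of $(v,U)$, and its distribution is invariant under the orthogonal matrices that fix $w_0$. So $(XU,d,w_0,v)$ has the distribution of $(X,d,w_0,v)$. □

The replacement preserves $\|v\|$ and $\theta$. Put
$$a=Hw_0,\qquad b=Hg,\qquad q=(I-H)g .$$
Since $H=H\Pi$, one has $a=HX_2^+d_2$, where $X_2^+$ is the pseudo-inverse. So $a$ is a function of $(X_2,d_2)$ alone. Substituting (A.4) into (2.1) and using $X_1w_0=d_1$ gives
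$$\delta=s^2\Delta_{11}+2st\Delta_{12}+t^2\Delta_{22}, \tag{A.5}$$
where
$$\Delta_{11}=2d_1^TX_1a-\|X_1a\|^2,\quad \Delta_{12}=d_1^TX_1b+(X_1a)^TX_1q,\quad \Delta_{22}=(X_1b)^TX_1(g+q).$$
The scalars $s,t$ may depend on $X_1$ in a complicated way, but the vectors $a,b,q,g$ are independent of the directions $\omega_i$. Estimates of the three coefficients therefore control $\delta$ for all $(s,t)$ at once.

The second lemma is used for lower bounds. For a symmetric matrix $K$, write $K=K_+-K_-$ for its decomposition into positive and negative parts, and $\|K\|_F$ for its Frobenius norm.

**Lemma 2.** *If $K_-\ne0$ and $g$ is standard normal then*
$$P(g^TKg\le0)\ge c\exp\left(-C(\operatorname{tr}K)_+^2/\|K_-\|_F^2\right).$$

*Proof.* Put $\kappa=(\operatorname{tr}K)_+/\|K_-\|_F^2$ and $P'=N(0,I+\kappa K_-)$. Under $P'$ the form has mean $\operatorname{tr}K-\kappa\|K_-\|_F^2\le0$. A quadratic form in a centred normal vector is at most its mean with probability greater than $3/100$ (He *et al.*, 2008, Lemma 3.1). Hence $P'(g^TKg\le0)>3/100$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, the divergence of $P'$ from $N(0,I)$ is at most $\kappa^2\|K_-\|_F^2/4$. Now apply (A.3). □

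**Proof of Theorem 1.** The event (3.1) is invariant, so Lemma 1 applies. Let $0<\zeta\le1/4$ and $\sigma=S/n$.

The eigenvalues of $2H-H^2$ lie in $[0,1]$ and have sum $T\le n$. Conditionally on $(X,d,w_0)$, Bernstein's inequality and the normal tail bound show that
$$|g^T(2H-H^2)g-T|\le\zeta T,\quad \big|\|g\|^2-n\big|\le\zeta n,\quad |u^Tg|\le\zeta\sqrt T,\quad |a^Tq|\le\zeta\|a\|\sqrt T \tag{A.6}$$
except with probability $Ce^{-c\zeta^2T}$. The Cauchy–Schwarz inequality gives $N_1\le Tn_1/n\le T$. Since $H^2\preceq2H-H^2$, (A.6) implies that $\|b\|^2\le2T$ and $\|q\|^2\le\|g\|^2\le2n$.

Next condition on the $R_i$, $X_2$, $d$ and $g$. Apply (A.1) with $\lambda=\zeta\sigma\|a\|$ to $p=a$ and $p=b$. Apply (A.2) with $\lambda=\zeta\sqrt{T/n}$ to the pairs $(a,a)$, $(a,q)$ and $(b,g+q)$, noting that $b^T(g+q)=g^T(2H-H^2)g$. Outside an event of probability at most
$$C\,\mathrm E\left[\exp(-c\min\{\zeta^2N_1,\zeta N_2,\zeta^2N_3\})\right],$$
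these five estimates and (A.6) all hold. They give
$$\big|\Delta_{11}+\sigma\|a\|^2\big|\le3\zeta\sigma\|a\|^2,\qquad|\Delta_{12}|\le4\zeta\sigma\|a\|\sqrt T,\qquad|\Delta_{22}-\sigma T|\le5\zeta\sigma T .$$
With $e=t\sqrt{\sigma T}$ and $f=|s|\,\|a\|\sqrt\sigma$, it follows from (A.5) that
$$|\delta-(e^2-f^2)|\le\zeta(3f^2+8ef+5e^2)\le9\zeta(e^2+f^2).$$

Put
$$D=\frac{ST\|v\|^2}{n^2}\sin^2\theta,\qquad F=\frac{ST\|v\|^2}{n^2}\,\tau\cos^2\theta .$$
By (A.6), $\big|\|g_\perp\|^2-n\big|\le2\zeta n$, and so $|e-\sqrt D|\le C\zeta\sqrt D$. If $w_0=0$ then $f=F=0$. Otherwise (A.4) and $\|a\|\le\|w_0\|$ give
$$|f-\sqrt F|\le\sqrt\sigma\,t\,|u^Tg|\le\zeta e .$$
Hence $|\delta-(D-F)|\le C\zeta(D+F)$. Taking $\zeta$ to be a small constant multiple of $\varepsilon$ proves (3.1). □

**Proof of the Corollary.** By (2.1), $\delta$ depends only on $(X_1,\Pi,v)$. So $X_2$ may be replaced by an independent Gaussian matrix, and $d$ and $w_0$ by zero. Theorem 1 with $\varepsilon=1/2$ gives the first bound.

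Since $N_2\ge\sqrt{N_1}$, the integrand is at most $C\min\{1,1/N_1\}$. Scale the rows so that $\mathrm E[R_1^2]=1$. Chebyshev's inequality gives $P(S<n_1/2)\le4\gamma/n_1\le 4\gamma/N$. On the complementary event, $1/N_1\le4n\sum_iR_i^4/(n_2n_1^2)$, and the right-hand side has mean $4(1+\gamma)/N$.

Finally, if all the $R_i^2$ are within a factor 4 of each other then $\min\{N_1,N_2\}\ge cN$. For Gaussian rows this condition fails with probability at most $Ce^{-cn}$. □

**Proof of Theorem 2.** Put $k=\min\{n_1,n_2\}$, so that $k\ge N$. If $Y$ is a $j\times n$ standard Gaussian matrix with $j\le n$, and $y\ne0$ is independent of $Y$, then $\|y\|^2/\{y^T(YY^T)^{-1}y\}$ is $\chi^2_{n-j+1}$ and independent of $y$ (Muirhead, 1982, Theorem 3.2.12). Therefore
$$\|\Pi w_0\|^2\sim\chi^2_{n_2}/\chi^2_{n-n_2+1},\qquad\|w_0\|^2\sim\chi^2_m/\chi^2_{n-m+1}.$$
All the degrees of freedom are at least $(1-\beta)k$. So for $0<\zeta\le1$, except with probability $Ce^{-c\zeta^2k}$,
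$$\left|\frac{n-n_2}{n_2}\|\Pi w_0\|^2-1\right|\le\zeta,\qquad\left|\frac{n-m}{m}\|w_0\|^2-1\right|\le\zeta . \tag{A.7}$$
As $T=\eta(2-\eta)n_2$, it follows that $|\log(\tau/\tau_*)|\le\varepsilon$ except with probability $Ce^{-c\varepsilon^2N}$.

Let $\mu'$ be the margin (3.2) with $\tau$ in place of $\tau_*$. Its derivative with respect to $\log\tau$ has modulus at most $1/2$, so $|\mu'-\mu|\le\varepsilon/2$ on the last event. If also $|\mu|\ge\varepsilon$ and (3.1) holds with $\varepsilon/4$, then $\mu\delta>0$.

Except with probability $Ce^{-cN}$, one has $n/2\le R_i^2\le2n$ for all $i$, $\|d_1\|^2\le2n_1$ and $\|\Pi w_0\|^2\ge n_2/(4n)$. These inequalities give
$$N_1\ge\eta N/16,\qquad N_2\ge\eta N/4,\qquad N_3\ge\eta^2N/64 .$$
The bound of Theorem 1 is therefore at most $C\exp(-c\eta^2\varepsilon^2N)$. □

**Proof of Theorem 3.** Let $r$ and $\theta_0$ be the limits of $\|v\|$ and $\theta$. Since $\delta_\ell$ is invariant, Lemma 1 applies, and
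$$x_i^Tw_1=(1+s)d_{1i}+t\,x_i^Tg,\qquad x_i^Tw_2=(1+s)d_{1i}+t\,x_i^Tq-s\,x_i^Ta .$$
By (A.4) and (A.7), in probability,
$$s\to s_0=r\cos\theta_0\sqrt{(1-\alpha)/\alpha},\qquad t\|g\|\to\sigma_1=r\sin\theta_0,$$
$$t\|q\|\to\sigma_1\sqrt{1-\alpha_2},\qquad s\|a\|\to s_0\sqrt{\alpha_2/(1-\alpha_2)} .$$
The vectors $(d_{1i},x_i^Tg/\|g\|)$, $i\le n_1$, are independent and standard normal. So are the vectors $(d_{1i},x_i^Tq/\|q\|,x_i^Ta/\|a\|)$, because $a\perp q$.

By continuity and the growth bound on $\ell$, the law of large numbers holds uniformly over compact sets of coefficients. Hence $\delta_\ell/n_1\to G(\sigma_1)-G(\sigma_2)$ in probability, where
$$G(\sigma)=\mathrm E\left[\ell\big((1+s_0)Y+\sigma Z,\,Y\big)\right],\qquad\sigma_2^2=(1-\alpha_2)\sigma_1^2+\frac{\alpha_2s_0^2}{1-\alpha_2},$$
and $Y,Z$ are independent standard normal variables. The function $G$ is even and strictly convex, so it is strictly increasing on $[0,\infty)$. Finally,
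$$\sigma_1^2-\sigma_2^2=\alpha_2r^2\left(\sin^2\theta_0-\cos^2\theta_0\lim\tau_*\right),$$
which has the sign of $\lim\mu$. □

**Proof of Theorem 4.** (i). Put $A=X_1^TX_1/n$ and $M=A-QAQ$, so that $\delta=nv^TMv$. For a large constant $L=L(\beta)\geq 1$ and $N\ge N_0\ge L^2$, the event $\mathcal E$ on which
$$\|A\|\le L,\quad X_1QX_1^T\succeq\frac nLI,\quad|\operatorname{tr}M-N|\le L,\quad nu^TMu\le-\left(1-\frac L{\sqrt N}\right)\tau_*N$$
has probability at least $0.99$. This is checked as follows.

The singular values of a $j\times l$ standard Gaussian matrix with $j\le l$ lie within $\sqrt j+x$ of $\sqrt l$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). This gives the first two inequalities, since $\sqrt{n-n_2}-\sqrt{n_1}\ge(1-\beta)\sqrt n/2$. The third holds because $\operatorname{tr}M=\operatorname{tr}(\Pi A\Pi)\sim\chi^2_{n_1n_2}/n$. For the fourth, $nu^TMu=\Delta_{11}/\|w_0\|^2$, and $X_1a\sim N(0,\|a\|^2I)$ given $(X_2,d)$. Together with (A.7), this gives
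$$\Delta_{11}=-n_1\|a\|^2\{1+O_P(N^{-1/2})\},\qquad n_1\|a\|^2/\|w_0\|^2=\tau_*N\{1+O_P(N^{-1/2})\},$$
uniformly in the dimensions.

Fix data in $\mathcal E$. Take a singular value decomposition $QA\Pi=\sum_j\sigma_jq_jp_j^T$, with $p_j$ in the range of $\Pi$ and $q_j$ in the range of $Q$. The second inequality defining $\mathcal E$ gives $AQA\succeq A/L$. Hence
$$\sum_j\sigma_j^2\ge\frac{\operatorname{tr}M}{L},\qquad p_j^TAp_j\le L\sigma_j^2\le L^2\sigma_j .$$
The vectors $y_j=(q_j-L^{-2}p_j)/\sqrt{1+L^{-4}}$ are orthonormal, and
$$y_j^TMy_j=\frac{L^{-4}p_j^TAp_j-2L^{-2}\sigma_j}{1+L^{-4}}\le-\frac{\sigma_j}{2L^2}.$$
Therefore $\|M_-\|_F^2\ge\sum_j(y_j^TM_-y_j)^2\ge cN$.

Put
$$\lambda=\left(1-\frac L{\sqrt N}\right)\frac Nn\cdot\frac{1-\mu}{1+\mu}\in[0,1],$$
and let $K$ be the compression of $M-\lambda I$ to $u^\perp$. Interlacing of eigenvalues, $\lambda\ge0$ and $\|M\|\le L$ give, for large $N_0$,
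$$\|K_-\|_F^2\ge\|M_-\|_F^2-L^2\ge cN .$$
Also
$$\operatorname{tr}K=\operatorname{tr}M-u^TMu-(n-1)\lambda\le2\mu N+C\sqrt N .$$

By Lemma 1 and homogeneity, take $v=\cos\theta\,u+\sin\theta\,\xi$, with $\xi$ uniform on the unit sphere of $u^\perp$. Since $\tau_*\cos^2\theta=\sin^2\theta\,(1-\mu)/(1+\mu)$,
$$\delta/n\le\sin^2\theta\;\xi^TK\xi+2\sin\theta\cos\theta\;\xi^TMu .$$
The first term is even in $\xi$ and the second is odd. So Lemma 2 gives
$$P(\delta\le0\mid X,d)\ge\tfrac12P(\xi^TK\xi\le0\mid X,d)\ge c\exp(-C\mu^2N)\quad\text{on }\mathcal E. \tag{A.8}$$
This proves (i). If $v$ is independent of the data, isotropy of $X$ allows it to be replaced by $g$ without changing the distribution of the sign of $\delta$. Lemma 2 then applies with $K=M$.

(ii). Use (A.4) with $\|v\|=1$. Rearranging (A.5) gives
$$\delta=t^2\|X_1b\|^2-s^2\|X_1a\|^2+2(sd_1+tX_1q)^TX_1(sa+tb). \tag{A.9}$$
Put
$$\rho=\sin^2\theta+\tau_*\cos^2\theta,\qquad s_0=\cos\theta\sqrt{(n-m)/m},\qquad t_0=\sin\theta/\sqrt n,$$
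so that $s_0^2=(1-n_2/n)\tau_*\cos^2\theta$. With $k=\min\{n_1,n_2\}$, one has $k\to\infty$ and $N/k\le m/n\to0$. Choose $L\to\infty$ so slowly that $L^2(1+\sqrt N)/\sqrt k\to0$, and put $y=L(1+|z|)$ and $\zeta=y/\sqrt k$. Then
$$\zeta\to0,\qquad\zeta(\sqrt N+y)=o(1+|z|).$$

The matrices $X_1\Pi$ and $X_1Q$ are independent given $X_2$, and $a,b$ lie in the range of $\Pi$. Normal and chi-squared tail bounds therefore show that all of the following hold, except with probability $Ce^{-cy^2}$:

- (A.7) holds, and $|u^Tg|\le y$;
- $\|b\|^2$, $\|q\|^2$, $\|g_\perp\|^2$ and $\|d_1\|^2$ equal $n_2$, $n-n_2$, $n$ and $n_1$, up to factors $1+O(\zeta)$;
- $\|X_1p\|^2=n_1\|p\|^2\{1+O(\zeta)\}$ for $p=a,b,q$;
- the cosines of the angles between $a$ and $b$, and between $d_1$ and $X_1q$, are $O(\zeta)$;
- $|f^TX_1p|\le y\|f\|\|p\|$ for $f\in\{d_1,X_1q\}$ and $p\in\{a,b\}$.

On this event, $s-s_0$ and $\sqrt n(t-t_0)$ are $O(\zeta\sqrt\rho)$, while $|s_0|$ and $\sqrt n\,t_0$ are at most $\sqrt\rho$. So the first two terms of (A.9) together equal $\rho N\{\mu+O(\zeta)\}$.

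Expanding the last term of (A.9) into its four products shows that replacing $(s,t)$ by $(s_0,t_0)$ changes it by $O(\zeta\rho y\sqrt N)$. It then equals $2\|f_0\|\|p_0\|Z$, where
$$f_0=s_0d_1+t_0X_1q,\qquad p_0=s_0a+t_0b,\qquad Z=\frac{f_0^TX_1p_0}{\|f_0\|\|p_0\|}.$$
Conditioning on $(X_2,d,g,X_1Q)$ shows that $Z$ is exactly standard normal. On the event above, $\|f_0\|^2=\rho n_1\{1+o(1)\}$ and $\|p_0\|^2=\rho(n_2/n)\{1+o(1)\}$. Hence, on that event,
$$\frac{\delta}{2\rho\sqrt N}=z+\{1+o(1)\}Z+o(1+|z|),$$
with non-random bounds on the error terms. So there is a non-random $\epsilon_n=o(1+|z|)$ such that
$$\Phi(z-\epsilon_n)-Ce^{-cy^2}\le P(\delta>0)\le\Phi(z+\epsilon_n)+Ce^{-cy^2}.$$
Since $e^{-cy^2}=o\big(L^{-1}e^{-2(1+|z|)^2}\big)$, the additive errors are absorbed on increasing $\epsilon_n$ by $1/L$. This proves (ii). For $v$ independent of the data, the same argument applies with $s=s_0=0$, $t=1/\|g\|$, $t_0=n^{-1/2}$ and $\rho=\mu=1$. □

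**Proof of Theorem 5.** (i). The use of mutual information to relax independence follows Russo and Zou (2016) and Bassily *et al.* (2018). Let $P'$ be the given distribution of $(X,d,v)$. Let $P$ have the same distribution of data and the same conditional distribution of $v$ given $w_0$, but with blind forgetting. Then $\mathrm{KL}(P'\,\|\,P)=J$. For the event $E$ in question, Theorem 2 gives $\log(1/P(E))\ge c\varepsilon^2N$ once $\varepsilon^2N$ exceeds a constant, and (A.3) gives the result. For smaller $\varepsilon^2N$ the bound is trivial.

(ii). Let $\nu$ be the conditional distribution of $\cos\theta\,u+\sin\theta\,\xi$ used in the proof of Theorem 4(i). It depends on the data only through $w_0$. On $\mathcal E$, draw $v$ from $\nu$ conditioned on $\delta\le0$. Otherwise draw $v$ from $\nu$. Then $P(\delta\le0)\ge P(\mathcal E)\ge0.99$. By (A.8), the divergence of the distribution of $v$ given $(X,d)$ from $\nu$ is at most $C(1+\mu^2N)$. The mean of this divergence is an upper bound on $J$. □
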